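\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[thm]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title[Recognizing the Payoff Region of a Strategic Game]{Recognizing the Payoff Region of a Strategic Game with Three or More Players Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noncooperative payoff region of a finite strategic game is the set of payoff profiles that independent mixed strategies can produce.
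For every fixed $n\geq 3$, we prove that no algorithm decides whether a given finite union of rational polytopes in $\R^n$ is the noncooperative payoff region of an $n$-player finite game.
The problem is equivalent to the halting problem, even for star-shaped sets homeomorphic to a ball.
For the same $n$, the number of pure strategies needed to generate a polyhedral payoff region has no computable bound, and some polyhedron is not a payoff region although each of its finite subsets lies in a payoff region contained in it.
The two-player case is left open.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks which subsets of $\R^n$ are the payoff regions of $n$-player finite strategic games. If the players can correlate their strategies, the answer is the convex polytopes. If they randomize independently, the feasible payoffs form the \emph{noncooperative payoff region}, which need not be convex. \citet{TuJuang} studied its shape. They showed that it is compact and path-connected and that, in a sense suited to non-convex sets, it has only finitely many extreme points. They also remarked that its shape resists simple description. One would like to extend their necessary conditions to a characterization.

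We show that with three or more players there is no effective characterization. For each fixed $n\geq 3$, we turn a two-counter machine into a rational polyhedron in $\R^n$ that is the noncooperative payoff region of an $n$-player finite game if and only if the machine halts (Theorem~\ref{thm:main}). These polyhedra are star-shaped, are homeomorphic to a ball, and have finitely many extreme points.

The corresponding question for equilibrium payoffs has a simple answer. The sets of Nash equilibrium payoffs of two-player games are the nonempty finite unions of rectangles \citep{LSV}, and with $n\geq 3$ players they are all nonempty compact semialgebraic subsets of $\R^n$ \citep{Vigeral}. The latter work also draws consequences for decision problems whose input is a game, whereas our input is a set. A simple answer is likewise available for polynomial maps of unrestricted degree: \citet{FU} prove that a finite union of $n$-dimensional polytopes in $\R^n$ is a polynomial image of a closed ball exactly when it is connected by analytic paths. Noncooperative payoff regions also appear in \citet{PS} and, as product numerical ranges of diagonal operators, in \citet{Puchala}. An undecidable realization problem of another kind, for mixed volumes, was recently found by \citet{Folkerts}. We know of no earlier hardness result for recognizing noncooperative payoff regions.

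The proof uses the fact that any two strategy profiles span a subgame, whose whole payoff region must lie in the given set. Our polyhedron leaves so little room for these subgames that the game has to assign a ``color'' to every point of one edge, subject to prescribed rules. A finite game can change color only finitely often along the edge. In Section~\ref{sec:color} we write rules that can be obeyed with finitely many changes exactly when a given machine halts. There we store a counter as a multiple of an irrational number modulo one, an idea taken from the work of \citet{Miller} on timed automata.

Section~\ref{sec:regions} constructs the polyhedron and proves the main theorem. Its longest step is to generate the polyhedron exactly when the machine halts, although the polyhedron is fixed without knowing the running time. Section~\ref{sec:app} gives applications to the number of pure strategies, to tests on finite subsets, and to product numerical ranges, and compares the result with the situation for Pareto frontiers.

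\section{Preliminaries and Basic Properties}
\label{sec:basic}

Throughout, the number of players is a fixed integer $n\geq 3$. A \emph{finite game with payoffs in $\R^d$} consists of nonempty finite sets $A_1,\dots,A_n$ and a map $u\colon\prod_i A_i\to\R^d$. Taking expectations extends $u$ to the set $\prod_i\Delta(A_i)$ of mixed-strategy profiles. The usual strategic game is the case $d=n$.

\begin{Def}
The \emph{noncooperative payoff region}, or simply the \emph{payoff region}, of a finite game is $S_{\nc}=u(\prod_i\Delta(A_i))$. More generally, a \emph{semialgebraic game} is a map $u\colon\prod_i\Sigma_i\to\R^d$ that is affine in each of its $n$ arguments, where each $\Sigma_i$ is a nonempty convex semialgebraic set. Its payoff region is its range.
\end{Def}

Every finite game is a semialgebraic game. A \emph{rational polyhedron} is a finite union of polytopes with rational vertices, given by the lists of these vertices. We use the maximum norm, and write $a_+=\max\{a,0\}$, $\zero=(0,\dots,0)$ and $\one=(1,\dots,1)$.

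We use two classical results. Projections of semialgebraic sets are semialgebraic, and the first-order theory of the ordered field $\R$ is decidable \citep{Tarski}. The halting problem reduces to the question whether a two-counter machine halts when started with both counters zero \citep{Minsky}.

\begin{lem}\label{lem:lift}
Let $S\subseteq\R^3$ and $d\geq3$. Then $S$ is the payoff region of a finite game if and only if $S\times[0,1]^{d-3}$ is. The same holds for finite games with rational payoffs and for semialgebraic games.
\end{lem}

\begin{proof}
In one direction, let player~1 also choose the last $d-3$ coordinates: a vertex of the cube in a finite game, and a point of the cube in a semialgebraic game. In the other direction, delete these coordinates.
\end{proof}

The games that we construct reward unanimity. The next estimates do not depend on the number of alternatives, and this will be essential.

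\begin{lem}\label{lem:unan}
Suppose that the players independently name elements of a finite set, and let $\pi_C$ be the probability that all of them name $C$.
\begin{enumerate}
\item[(i)] $\sum_C\pi_C^{1/n}\leq1$.
\item[(ii)] Let $C$ maximize $\pi_C$, and write $\pi_C=1-\theta$. The players fail to be unanimous with probability at least $\theta/2$. Two or more players fail to name $C$ with probability at most $\theta^2$.
\item[(iii)] If $C\neq C'$, all players name elements of $\{C,C'\}$ with probability at least $(\pi_C^{1/n}+\pi_{C'}^{1/n})^n$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (i) and (iii) are H\"older's inequality. By (i), unanimity has probability at most $(1-\theta)^{1-1/n}\leq(1-\theta)^{1/2}\leq1-\theta/2$. For the last claim in (ii), condition on the first player who does not name $C$. The probability that some later player also does not is at most $\theta$.
\end{proof}

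\begin{example}\label{ex:boomerang}
Give each player the strategies $0$ and $1$. Let the payoff be $P=(1,0)$ at $\zero$, $Q=(0,1)$ at $\one$, and $(0,0)$ elsewhere. If player $i$ chooses $1$ with probability $x_i$, the expected payoff is
\[
\beta(x)=\Bigl(\prod_i(1-x_i),\ \prod_i x_i\Bigr).
\]
It lies in $B_0=\{\,(y,z)\in\R^2_{\geq0}\mid y^{1/n}+z^{1/n}\leq1\,\}$. The curved part of the boundary of $B_0$ consists of the points
\[
b_\lambda=\beta(\lambda\one)=\bigl((1-\lambda)^n,\lambda^n\bigr),\qquad 0\leq\lambda\leq1.
\]
\end{example}

A polynomial $h$ of degree at most $n$ has unique \emph{Bernstein coefficients} $h[0],\dots,h[n]$, defined by
\[
h(\lambda)=\sum_{m=0}^n\binom nm\lambda^m(1-\lambda)^{n-m}h[m].
\]
Its \emph{polar form} $\hat h$ is the function on $[0,1]^n$ that is affine in each variable and equals $h[m]$ at every vertex with $m$ ones. It is symmetric, and $\hat h(\lambda\one)=h(\lambda)$.

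\section{Colorings of an Interval}
\label{sec:color}

We first prove that a problem about step functions is undecidable.

\begin{Def}
A \emph{coloring system} consists of a finite set $\Gamma$ of \emph{colors} and a nonempty finite set of \emph{rules}. A rule $R$ is a nonempty finite list of \emph{clauses} $(\Gamma_{Rk},f^-_{Rk},f^+_{Rk})$. Here $\Gamma_{Rk}\subseteq\Gamma$, and $f^\pm_{Rk}$ are affine functions with rational coefficients and positive slopes such that $0\leq f^-_{Rk}<f^+_{Rk}$ on $(0,1]$.

A \emph{coloring} is a map $\chi\colon(0,1]\to\Gamma$. Clause $k$ of rule $R$ \emph{holds at} $t\in(0,1]$ if no $s\in(0,1]$ satisfies
\[
\chi(s)\in\Gamma_{Rk}\quad\text{and}\quad f^-_{Rk}(t)<s<f^+_{Rk}(t).
\]
The coloring is \emph{legal} if, for every rule and every $t\in(0,1]$, some clause of the rule holds at $t$. It is \emph{finite} if $(0,1]$ is partitioned into finitely many intervals $(s',s'']$, called \emph{steps}, on each of which it is constant.
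\end{Def}

\begin{thm}\label{thm:color}
From a two-counter machine one can compute a coloring system that always has a legal coloring, and that has a finite legal coloring if and only if the machine halts. In that case the steps can be chosen with rational endpoints.
\end{thm}

\begin{proof}
\emph{Step 1: a program without inequality tests.}
Let $\vartheta=\log_2(3/2)$, an irrational number in $(0,1)$. We use four real registers $r_0,\dots,r_3$. A \emph{move} has a source state, a target state, and a list of equations $r_l'=r_m+c$ between new and old values, where $c\in\{0,\vartheta,\vartheta-1\}$. Two equations with the same left side act as an equality test. Writing $r_l'=r_m^+$ means that we include two versions of the move, one with $c=\vartheta$ and one with $c=\vartheta-1$. If no equation for $r'_l$ is mentioned, the equation $r_l'=r_l$ is included.

The counters are kept in $r_1$ and $r_2$. An increment of counter $l$ becomes the move $r'_l=r_l^+$. An instruction in state $q$ of the form ``if counter $l$ is zero go to $q'$, otherwise decrement it and go to $q''$'' becomes the following moves, where $\hat q$ is a new state:
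\[
\begin{array}{ll}
q\to q'\colon\ r_l'=r_l,\ r_l'=r_0;\qquad & q\to\hat q\colon\ r_3'=r_0;\\[2pt]
\hat q\to\hat q\colon\ r_3'=r_3^+; & \hat q\to q''\colon\ r_l'=r_3,\ r_3'=r_3^+,\ r_3'=r_l.
\end{array}
\]
Add a move \emph{start} from a new state to the initial state, with $r_l'=r_0$ for all $l$. Add a move \emph{stop}, whose source is the halting state and which has no target and no equations.

A \emph{run} is a sequence of moves $e_0=\text{start},e_1,\dots$ and of vectors $r^0=0,r^1,\dots$ in $\R^4$ such that the source of $e_{i+1}$ is the target of $e_i$, and $(r^i,r^{i+1})$ satisfies the equations of $e_i$. In a run, $r_0$ stays zero. Every value has the form $a\vartheta-b$ with unique nonnegative integers $a,b$, and the integers $a$ of $r_1,r_2$ follow the counters of the machine. In particular, the move $\hat q\to q''$ is possible only if counter $l$ is positive, and it lowers that counter by one. So a run can contain stop only if the machine halts. Conversely, represent each counter value $a$ by the fractional part of $a\vartheta$. This gives a run with values in $[0,1)$ that ends with stop if the machine halts and is infinite otherwise.

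\emph{Step 2: the rules.}
A color consists of a move and of a sign in $\{-,0,+\}$ for each register. We use the coordinate $-\log_2s$, so that colorings are defined on $[0,\infty)$. Let $a_k<a'_k$ belong to $\Z+\Z\vartheta$. The requirement
\begin{quote}
there is no $x\geq0$ such that, for every $k$, a color of $\Gamma_k$ occurs in $(x+a_k,x+a'_k)$
\end{quote}
is a rule, with $t=2^{-x}$, $f_k^-(t)=2^{-a'_k}t$ and $f_k^+(t)=2^{-a_k}t$. We can also exclude a set of colors from a fixed interval $s_1<s<s_2$ with rational endpoints. For this, use one clause with $f^-(t)=s_1+(s_2-s_1)t/2$ and $f^+=f^-+(s_2-s_1)/2$.

Say that a register \emph{switches near} $x$ if it takes both signs $-$ and $+$ in $(x,x+1)$. Each of the following requirements, for all $x\geq0$, is a finite set of rules.
\begin{enumerate}
\item[(R0)] The move is start on $(9,11)$. Register $0$ has sign $-$ on $(9,10)$ and sign $+$ on $(10,11)$.
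\item[(R1)] If register $0$ switches near $x$, then only one move occurs in $(x-9,x+9)$, and all signs are $0$ on $(x-9,x-5)\cup(x+5,x+9)$.
\item[(R2)] If register $m$ switches near $x$, and a move containing $r_l'=r_m+c$ occurs in $(x,x+1)$, then register $l$ has sign $-$ on $(x+c+19,x+c+20)$ and sign $+$ on $(x+c+21,x+c+22)$.
\item[(R3)] If register $0$ switches near $x$, and a move $e\neq\text{stop}$ occurs in $(x,x+1)$, then the source of every move occurring in $(x+20,x+21)$ is the target of $e$.
\item[(R4)] A register that switches near $x$ does not have sign $-$ anywhere in $(x+1,x+16)$.
\end{enumerate}

\emph{Step 3: from a run to a coloring.}
Put $p_i=20i+10$, and take the run with values in $[0,1)$ from Step~1. Use the move $e_i$ on $[20i,20i+20)$, and continue with stop forever if the run ends. For each point $p=p_i+r_l^i$, give register $l$ the sign $-$ on $[p-2,p)$ and the sign $+$ on $[p,p+2)$. All other signs are $0$. Register $l$ then switches near $x$ exactly when one of these points $p$ lies in $(x,x+1)$, and (R0)--(R4) follow directly. If the machine halts, the coloring is finite. Its breakpoints lie in $\Z+\Z\vartheta$, so they are rational in the coordinate $s$.

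\emph{Step 4: from a coloring to a run.}
Take a legal coloring. A register has a \emph{mark} at $p\geq1$ if its sign is $-$ on $(p-1,p)$ and $+$ on $(p,p+1)$. It then switches near every $x\in(p-1,p)$. By (R4), applied with $x$ close to $p-1$, distinct marks of one register are more than $14$ apart.

Let $e_i$ be the move at $p_i$. We construct a run with these moves in which register $l$ has a mark at $p_i+r_l^i$ and $|r_l^i|\leq6$. For $i=0$ we require a mark only for register $0$, since start reads no other register. This case is (R0).

Suppose that stage $i$ has been constructed and $e_i\neq\text{stop}$. By (R1) with $x=p_i-\frac12$, the move is $e_i$ throughout $(p_i-8,p_i+8)$. Let $r_l'=r_m+c$ be an equation of $e_i$. Applying (R2) to all $x\in(p_i+r_m^i-1,p_i+r_m^i)$ shows that register $l$ has a mark at $p_{i+1}+r_m^i+c$. All these marks are within $7$ of $p_{i+1}$, so those of the same register coincide. They therefore define a vector $r^{i+1}$ that satisfies all equations of $e_i$, and $r_0^{i+1}=0$. Now (R1) with $x=p_{i+1}-\frac12$ gives $|r_l^{i+1}|\leq6$, and (R3) gives the correct source for $e_{i+1}$.

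If stop never occurs, there are infinitely many marks, and the coloring is not finite. Hence a finite legal coloring exists only if the machine halts.
\end{proof}

\section{Polyhedral Payoff Regions}
\label{sec:regions}

The following is our main result. Strategic games in the usual sense correspond to $d=n$.

\begin{thm}\label{thm:main}
Let $n\geq3$ and $d\geq3$. From a two-counter machine one can compute a rational polyhedron $S\subset\R^d$, star-shaped with respect to every point of some ball, with the following properties.
\begin{enumerate}
\item[(a)] If the machine halts, then $S$ is the payoff region of an $n$-player finite game with rational payoffs.
\item[(b)] If it does not halt, then $S$ is not the payoff region of any $n$-player finite game, nor of any $n$-player semialgebraic game.
\item[(c)] In either case, every finite subset of $S$ lies in the payoff region $S_{\nc}$ of an $n$-player finite game with $S_{\nc}\subseteq S$.
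\end{enumerate}
\end{thm}

A compact set that is star-shaped with respect to every point of a ball has a continuous positive radial function, so $S$ is homeomorphic to a closed ball.

By Lemma~\ref{lem:lift}, it suffices to treat $d=3$. We write points of $\R^3$ as $(y,z,v)$, and call $(y,z)$ the \emph{base} and $v$ the \emph{height}. The set $S$ will be a prism over a polygon, with some notches removed. The polygon contains $B_0$ and touches its curved boundary. This forces the game of Example~\ref{ex:boomerang} to appear between any payoff over $P$ and any payoff over $Q$, and the notches restrict the heights in that subgame. Heights over $P$ represent the points $s$ to be colored. Heights over $Q$ represent the pairs $(R,t)$ for which a clause must be selected.

Fix the coloring system of Theorem~\ref{thm:color}. Number its colors $j$, its rules $R$, and the clauses $k$ of each rule by positive integers. All constants below are rational and depend only on $n$ and on this system.

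\subsection*{Gates}

For each color $j$, rule $R$ and clause $k$ of $R$, we introduce one or two \emph{gates} with \emph{label} $(j,R,k)$. Each gate carries a half-plane. If $j\in\Gamma_{Rk}$, there are two gates, with the half-planes $s\leq f^-_{Rk}(t)$ and $s\geq f^+_{Rk}(t)$. Otherwise there is one, with the half-plane $s\leq t+1$, which contains $[0,1]^2$. Write $(j_G,R_G,k_G)$ for the label of a gate $G$, and write its half-plane as
\[
H_G=\{\,(s,t)\mid e_G(s-\mu_Gt-\nu_G)\geq0\,\},\qquad e_G=\pm1,\quad\mu_G>0.
\]
Choose rational \emph{nodes} $0<\lambda_{G,1}<\dots<\lambda_{G,n}<1$ such that
\begin{equation}\label{eq:nodes}
\prod_{r=1}^n\frac{\lambda_{G,r}}{1-\lambda_{G,r}}=\mu_G.
\end{equation}
Let $\Lambda\subset(0,1)$ be a finite set of rationals that contains all nodes and whose size exceeds $n$ times the number of gates.

For each gate choose a rational polynomial $V_G$ of degree at most $n$ with
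\[
|V_G[1]-j_G|\leq\tfrac1{100},\qquad V_G[n-1]=k_G,\qquad V_G[n]=R_G,
\]
and all other Bernstein coefficients zero. Here we use $n\geq3$, so that $1\neq n-1$. Choosing the numbers $V_G[1]$ one after another, we arrange that $V_G(\lambda)\neq V_{G'}(\lambda)$ whenever $G\neq G'$ and $\lambda\in\Lambda$.

For $x\in[0,1]^n$ and parameters $s,t,t_0\in[0,1]$, define
\begin{align*}
\Omega_G(\lambda)&=\prod_{r=1}^n\Bigl(1-\frac{\lambda}{\lambda_{G,r}}\Bigr),\qquad
\Theta_G(x)=\prod_{i=2}^n\Bigl(1-\frac{2x_i}{\lambda_{G,i-1}+\lambda_{G,i}}\Bigr),\\
D_G(\lambda)&=\nu_G(1-\lambda)^n+\mu_Gt_0\,\Omega_G(\lambda),\\
E_G(x)&=\Bigl((s-\mu_Gt_0-\nu_G)(1-x_1)+\frac{(t_0-t)x_1}{|\Theta_G(\one)|}\Bigr)\Theta_G(x).
\end{align*}
Choose $L\geq1$ with $L\geq|\nu_G|+\mu_G\max|\hat\Omega_G|+\max|E_G|$ for every gate, the maxima being over all arguments and parameters. Let $M$ be an integer exceeding all numbers $j,R,k$ by at least $2$, and put
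\[
\omega=\frac1{1000M},\qquad\kappa=(-1)^n.
\]
By interpolation, we can choose $\delta>0$ with $\delta\leq\omega^2/2$ and $L\delta\leq1/100$ so small that the following holds.
\begin{enumerate}
\item[(D)] Suppose that $\deg h\leq n$ and that $|h-V_G|\leq2L\delta$ at $n+1$ points of $\Lambda$. Then $|h[m]-V_G[m]|\leq1/100$ for all $m$, and $|h(\lambda)-V_{G'}(\lambda)|>2L\delta$ for all $G'\neq G$ and all $\lambda\in\Lambda$.
\end{enumerate}

For $\lambda\in\Lambda$, let $Z_{G,\lambda}=e_G(-1)^{r-1}[0,L]$ if $\lambda=\lambda_{G,r}$, and let $Z_{G,\lambda}=[-L,L]$ if $\lambda$ is not a node of $G$. Define
\[
W_{G,\lambda}=V_G(\lambda)+\delta\nu_G(1-\lambda)^n+\delta Z_{G,\lambda},
\qquad W_\lambda=\bigcup_GW_{G,\lambda}.
\]
The set $W_\lambda$ will contain all heights allowed over $b_\lambda$. A polynomial that passes through all these sets must use a single gate.

\begin{lem}\label{lem:decode}
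Let $h$ be a polynomial of degree at most $n$ with $h(\lambda)\in W_\lambda$ for all $\lambda\in\Lambda$. Suppose that $h(0)=\delta s$ and $h(1)=R+\kappa\delta t$, where $R$ is a rule and $s,t\in[0,1]$. Then there is a gate $G$ such that
\[
R_G=R,\qquad|h[1]-j_G|\leq\tfrac1{50},\qquad|h[n-1]-k_G|\leq\tfrac1{50},\qquad(s,t)\in H_G.
\]
\end{lem}

\begin{proof}
By the pigeonhole principle, some gate $G$ has $h(\lambda)\in W_{G,\lambda}$ at $n+1$ points of $\Lambda$. Every $W_{G',\lambda}$ lies within $2L\delta$ of $V_{G'}(\lambda)$. So (D) gives the first three conclusions, and shows that $h(\lambda)\in W_{G,\lambda}$ for all $\lambda\in\Lambda$.

The polynomial $w=(h-V_G)/\delta-\nu_G(1-\lambda)^n$ satisfies $w(0)=s-\nu_G$, $w(1)=\kappa t$, and $e_G(-1)^{r-1}w(\lambda_{G,r})\geq0$. Express $w(0)$ by Lagrange interpolation at $\lambda_{G,1},\dots,\lambda_{G,n},1$. The coefficient of $w(\lambda_{G,r})$ has sign $(-1)^{r-1}$, and that of $w(1)$ is $\kappa\mu_G$ by \eqref{eq:nodes}. Hence $e_G(s-\nu_G-\mu_Gt)\geq0$.
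\end{proof}

For the converse we use the function
\[
\Psi_G(x;s,t,t_0)=\hat V_G(x)+\delta\hat D_G(x)+\delta E_G(x).
\]
It is affine in each $x_i$ and in $(s,t)$. It does not depend on $t$ when $x_1=0$, nor on $s$ when $x_1=1$. We have $\Omega_G(1)=\kappa/\mu_G$, and $\Theta_G(\one)$ has sign $-\kappa$. Therefore
\begin{equation}\label{eq:psi}
\Psi_G(\zero)=\delta s,\qquad\Psi_G(\one)=R_G+\kappa\delta t,\qquad|\Psi_G-\hat V_G|\leq\tfrac1{100}.
\end{equation}
In particular, $|\Psi_G|\leq M$. Call $(s,t,t_0)\in[0,1]^3$ \emph{admissible for} $G$ if $(s,t_0)\in H_G$ and $e_G(t_0-t)\geq0$.

\begin{lem}\label{lem:pass}
There is a constant $K_1$ such that
\[
\dist\bigl(\Psi_G(x;s,t,t_0),W_\lambda\bigr)\leq K_1\|\beta(x)-b_\lambda\|
\]
for all gates $G$, admissible triples $(s,t,t_0)$, $\lambda\in\Lambda$ and $x\in[0,1]^n$.
\end{lem}

\begin{proof}
The left side is bounded, so we may assume that $\gamma=\|\beta(x)-b_\lambda\|$ is small. Write $x_i=\lambda+\zeta_i$. Pinsker's inequality gives
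\[
2\zeta_i^2\leq(1-\lambda)\ln\frac{1-\lambda}{1-x_i}+\lambda\ln\frac{\lambda}{x_i}.
\]
Summing over $i$, we obtain
\[
2\sum_i\zeta_i^2\leq(1-\lambda)\ln\frac{(1-\lambda)^n}{\prod_i(1-x_i)}+\lambda\ln\frac{\lambda^n}{\prod_ix_i}=O(\gamma).
\]
Since $\prod_ix_i-\lambda^n=\lambda^{n-1}\sum_i\zeta_i+O(\sum_i\zeta_i^2)$, also $\sum_i\zeta_i=O(\gamma)$. The function $\hat V_G+\delta\hat D_G$ is symmetric, so its partial derivatives at $\lambda\one$ are equal. Thus $\Psi_G(x)$ differs by $O(\gamma)$, uniformly in the parameters, from
\[
V_G(\lambda)+\delta\nu_G(1-\lambda)^n+\delta\bigl(\mu_Gt_0\,\Omega_G(\lambda)+E_G(x)\bigr).
\]
This number lies in $W_{G,\lambda}$. Indeed, the last bracket has absolute value at most $L$. If $\lambda=\lambda_{G,r}$, then $\Omega_G(\lambda)=0$, and $\Theta_G(x)$ has sign $(-1)^{r-1}$ because $x$ is close to $\lambda\one$. Admissibility then gives $e_G(-1)^{r-1}E_G(x)\geq0$.
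\end{proof}

\subsection*{The Base Polygon}

For $\lambda\in\Lambda$, let
\[
\ell_\lambda(y,z)=y+\alpha_\lambda z\quad\text{and}\quad\ell'_\lambda(y,z)=\alpha'_\lambda y+z
\]
be the linear functions of this form that equal $1$ at $b_\lambda$. Then $\alpha_\lambda,\alpha'_\lambda>1$. Put
\[
g_\lambda=\max\{1-\ell_\lambda,1-\ell'_\lambda\},\qquad
B=\{\,\xi\in\R^2_{\geq0}\mid g_\lambda(\xi)\geq0\text{ for all }\lambda\in\Lambda\,\}.
\]
Note that $P,Q\in B$ and that $y+z\leq1$ on $B$. Let $\bar\alpha=1+\max_\lambda\max\{\alpha_\lambda,\alpha'_\lambda\}$ and $\theta_0=1/(4\bar\alpha)$. Choose $\rho>0$ so that $16M\rho\leq\omega^2/2$ and so that, for all $\lambda\in\Lambda$, both coordinates of $b_\lambda$ exceed $2\rho$ and $(1-\rho)\min\{\alpha_\lambda,\alpha'_\lambda\}>1$.

On $B\cap\{y\geq1-\rho\}$ we have $\ell'_\lambda>1$. So this set is the convex polygon given by $y\geq1-\rho$, $z\geq0$ and $\ell_\lambda\leq1$ for all $\lambda$. The symmetric statement holds for $B\cap\{z\geq1-\rho\}$.

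\begin{lem}\label{lem:curve}
Let $\lambda\in\Lambda$. On $B_0$, the function $g_\lambda$ is nonnegative and vanishes only at $P$, $Q$ and $b_\lambda$. On $B_0\cap\{y,z\geq\rho\}$, it is at least a positive constant times the distance to $b_\lambda$.
\end{lem}

\begin{proof}
A point of $B_0$ has the form $\xi=rb_{\lambda'}$ with $r,\lambda'\in[0,1]$, and
\[
g_\lambda(\xi)=1-r+rg_\lambda(b_{\lambda'}),\qquad\|\xi-b_\lambda\|\leq1-r+rn|\lambda'-\lambda|.
\]
The functions $1-\ell_\lambda(b_{\lambda'})$ and $1-\ell'_\lambda(b_{\lambda'})$ are strictly concave in $\lambda'$. The first vanishes at $0$ and $\lambda$, and the second at $\lambda$ and $1$. This proves the first claim. If both coordinates of $\xi$ are at least $\rho$, then $\lambda'\in[\rho,1-\rho]$. On that interval, concavity bounds $g_\lambda(b_{\lambda'})$ below by a positive multiple of $|\lambda'-\lambda|$.
\end{proof}

\begin{lem}\label{lem:conc}
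There are constants $c>0$ and $K_2>0$ such that the following hold for every $\lambda\in\Lambda$.
\begin{enumerate}
\item[(i)] Let $\xi_C=(y_C,z_C)$ be any finite family of points of $B$, and let $\pi_C\geq0$ satisfy $\sum_C\pi_C^{1/n}\leq1$. Suppose that $g_\lambda(\sum_C\pi_C\xi_C)\leq c$. Then either some $\pi_C$ exceeds $1-\theta_0$, or there are $C,C'$ with
\[
y_C>1-\rho,\qquad z_{C'}>1-\rho,\qquad(\pi_C^{1/n}+\pi_{C'}^{1/n})^n>1-\theta_0.
\]
\item[(ii)] Let $(y,z),(y',z')\in B$ with $y,z'\geq1-\rho$, let $(\Pi,\Pi')\in B_0$, and put $\xi=\Pi(y,z)+\Pi'(y',z')$. Then $g_\lambda(\xi)\geq0$. If $\Pi,\Pi'\geq\rho$, then
\[
\|(\Pi,\Pi')-b_\lambda\|+\Pi(1-y)+\Pi'(1-z')\leq K_2\,g_\lambda(\xi).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We fix $\lambda$ and omit it from the notation.

(i) Put $C$ in the first class if $\ell(\xi_C)\leq1$, and in the second class otherwise. In the second class, $\ell'(\xi_C)\leq1$. For the first class, let $\Pi$ be the sum of the weights, $m$ the sum of their $n$th roots, $\pi$ the largest weight, and $y$ the first coordinate of a point with that weight. Define $\Pi',m',\pi',z'$ in the same way for the second class, using the second coordinate. For an empty class, take all four numbers to be zero. These eight numbers lie in $[0,1]$ and satisfy
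\begin{equation}\label{eq:eight}
\pi\leq\Pi\leq\pi^{1-1/n}m,\qquad\pi'\leq\Pi'\leq(\pi')^{1-1/n}m',\qquad m+m'\leq1.
\end{equation}
Since $y_C+z_C\leq1$, we have $\ell(\xi_C)\leq\alpha-(\alpha-1)(1-z_C)$ and $\ell'(\xi_C)\leq\alpha'-(\alpha'-1)(1-y_C)$. Hence $\xi=\sum_C\pi_C\xi_C$ satisfies
\begin{equation}\label{eq:gap}
\begin{aligned}
g(\xi)&\geq1-\ell(\Pi,\Pi')+(\alpha-1)\pi'(1-z'),\\
g(\xi)&\geq1-\ell'(\Pi,\Pi')+(\alpha'-1)\pi(1-y).
\end{aligned}
\end{equation}

Let $\Phi$ be the larger of the two right sides, viewed as a continuous function on the compact subset of $[0,1]^8$ defined by \eqref{eq:eight}. On this set $\Pi^{1/n}\leq m$ and $(\Pi')^{1/n}\leq m'$, so $(\Pi,\Pi')\in B_0$ and $\Phi\geq g(\Pi,\Pi')\geq0$.

Suppose that $\Phi=0$. By Lemma~\ref{lem:curve}, $(\Pi,\Pi')$ is $P$, $Q$ or $b_\lambda$. Then $m=\Pi^{1/n}$ and $m'=(\Pi')^{1/n}$, and \eqref{eq:eight} forces $\pi=\Pi$ and $\pi'=\Pi'$. In the case of $b_\lambda$, we also get $y=z'=1$. So the zeros of $\Phi$ lie in the open set where either $\max\{\pi,\pi'\}>1-\theta_0$, or
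\[
y,z'>1-\rho\quad\text{and}\quad\bigl(\pi^{1/n}+(\pi')^{1/n}\bigr)^n>1-\theta_0.
\]
By compactness, this open set contains $\{\Phi\leq c\}$ for some $c>0$.

(ii) The two points belong to the first and the second class, respectively. So \eqref{eq:gap} holds with $\pi=\Pi$ and $\pi'=\Pi'$, and $g(\xi)\geq g(\Pi,\Pi')\geq0$. If $\Pi,\Pi'\geq\rho$, Lemma~\ref{lem:curve} gives $\|(\Pi,\Pi')-b_\lambda\|=O(g(\xi))$. Then $|1-\ell(\Pi,\Pi')|$ and $|1-\ell'(\Pi,\Pi')|$ are $O(g(\xi))$, and \eqref{eq:gap} bounds the other two terms.
\end{proof}

\subsection*{The Polyhedron}

Put $\eta=\min\{\theta_0,c/(2\bar\alpha)\}$, and choose $\epsilon>0$ with
\[
4M\epsilon\leq\omega\eta\qquad\text{and}\qquad\epsilon K_2\max\{K_1,16M\}\leq1.
\]
Let
\[
F_P=[0,\delta],\qquad F_Q=\bigcup_R\bigl(R+\kappa\delta[0,1]\bigr),\qquad W_*=\omega\Z+\bigl[-\tfrac{\omega}{10},\tfrac{\omega}{10}\bigr].
\]

\begin{Def}\label{def:S}
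The set $S$ consists of the points $(y,z,v)$ of the box $Y=[0,1]^2\times[-M,M]$ that satisfy
\begin{gather}
1-y\geq\frac{\dist(v,F_P)}{16M},\qquad1-z\geq\frac{\dist(v,F_Q)}{16M},\tag{S1}\\
\begin{aligned}
z&\geq\epsilon\min\bigl\{\dist(v,W_*),\ (\omega^2-|y-1+\omega|)_+\bigr\},\\
y&\geq\epsilon\min\bigl\{\dist(v,W_*),\ (\omega^2-|z-1+\omega|)_+\bigr\},
\end{aligned}\tag{S2}\\
g_\lambda(y,z)\geq\epsilon\min\bigl\{\dist(v,W_\lambda),\ (\min\{y,z\}-2\rho)_+\bigr\}\quad\text{for all }\lambda\in\Lambda.\tag{S3}
\end{gather}
\end{Def}

\begin{Rem}\label{rem:effective}
The set $S$ is a rational polyhedron that can be computed from the machine. The conditions on each of $L,\delta,\rho,K_1,K_2,c$ form a first-order statement about finitely many real variables. For $c$, we use the eight-variable statement in the proof of Lemma~\ref{lem:conc}(i). Suitable rational values can therefore be found by search with Tarski's decision procedure. The functions in (S1)--(S3) are continuous and piecewise affine on $Y$, with explicit rational data.
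\end{Rem}

Every point of $S$ has its base in $B$. Heights over $b_\lambda$ lie in $W_\lambda$, and heights over $(1-\omega,0)$ and $(0,1-\omega)$ lie in $W_*$. If the base lies in $B$ and $y\geq1-\rho$, then $z\leq\rho$. The second inequality of (S1) is then automatic, and the right sides of (S2) and (S3) vanish. Hence
\begin{equation}\label{eq:tip}
S\cap\{y\geq1-\rho\}=\{\,(y,z,v)\mid(y,z)\in B,\ y\geq1-\rho,\ \dist(v,F_P)\leq16M(1-y)\,\},
\end{equation}
and symmetrically near $Q$. In particular, $S$ contains $\{P\}\times F_P$ and $\{Q\}\times F_Q$.

The left side of each defining inequality is an affine function or the maximum of two affine functions. Call $q\in Y$ \emph{safe} for the inequality if each of these affine functions has value at least $1/4$ at $q$ in the case of (S1), and at least $\omega\eta$ in the case of (S2) or (S3).

\begin{lem}\label{lem:safe}
If $p\in Y$ satisfies one of the defining inequalities and $q$ is safe for it, then the whole segment $[p,q]$ satisfies it. Consequently, $S$ is star-shaped with respect to every point near $o=(\eta,\eta,0)$.
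\end{lem}

\begin{proof}
Let $\gamma=1/(16M)$ for (S1), and $\gamma=\epsilon$ otherwise. The right side $f$ is $\gamma$-Lipschitz and takes values in $[0,2M\gamma]$ on $Y$. One of the affine functions $a$ on the left has $a(p)\geq f(p)$, and $a(q)\geq4M\gamma$. Since $Y$ has diameter $2M$, the point $X=(1-\theta)p+\theta q$ satisfies
\[
a(X)\geq(1-\theta)f(p)+4M\gamma\theta\geq f(p)+2M\gamma\theta\geq f(X).
\]
As $\bar\alpha\eta\leq1/4$, all points near $o$ are safe for all the inequalities.
\end{proof}

\subsection*{From Games to Colorings}

\begin{thm}\label{thm:nec}
If $S$ is the payoff region of an $n$-player semialgebraic game, then there is a finite legal coloring.
\end{thm}

\begin{proof}
Let $u$ be the game, and let $u_3$ be its height coordinate. Take profiles $\sigma$ and $\tau$ with
\begin{equation}\label{eq:sigmatau}
u(\sigma)=(1,0,\delta s),\qquad u(\tau)=(0,1,R+\kappa\delta t),
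\end{equation}
where $R$ is a rule and $s,t\in[0,1]$. A \emph{hybrid} is a profile in which a nonempty proper subset of the players use $\tau_i$ and the others use $\sigma_i$.

For $\lambda\in\Lambda$, the base of $u((1-\lambda)\sigma+\lambda\tau)$ is $b_\lambda$ plus a combination, with positive coefficients, of the bases of the hybrids. Those bases are nonnegative vectors. If one of them were nonzero, both $\ell_\lambda$ and $\ell'_\lambda$ would exceed $1$ at the sum, which is impossible in $B$. So every hybrid has base $(0,0)$, and the polynomial
\[
h_{\sigma\tau}(\lambda)=u_3\bigl((1-\lambda)\sigma+\lambda\tau\bigr)
\]
satisfies $h_{\sigma\tau}(\lambda)\in W_\lambda$ for all $\lambda\in\Lambda$. Lemma~\ref{lem:decode} gives a gate $G(\sigma,\tau)$ with rule $R$ whose half-plane contains $(s,t)$.

We claim that the color of this gate depends only on $\sigma$. Let $\tau'$ be another profile with payoff in $\{Q\}\times F_Q$, and fix a player $i$. For $r\in[0,1]$, the points
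\[
u\bigl((1-\omega)\sigma_i+\omega(1-r)\tau_i+\omega r\tau'_i,\ \sigma_{-i}\bigr)
\]
all have base $(1-\omega,0)$. Their heights fill an interval contained in $W_*$, and the components of $W_*$ have length $\omega/5$. Thus $|u_3(\tau_i,\sigma_{-i})-u_3(\tau'_i,\sigma_{-i})|\leq1/5$. Now
\[
h_{\sigma\tau}[1]=\frac1n\sum_iu_3(\tau_i,\sigma_{-i}).
\]
So the colors of $G(\sigma,\tau)$ and $G(\sigma,\tau')$ differ by at most $\frac15+\frac2{50}$, and are equal. Call this color $j(\sigma)$. The same argument over $(0,1-\omega)$, with $h_{\sigma\tau}[n-1]$, shows that the clause number of $G(\sigma,\tau)$ depends only on $\tau$. Call it $k(\tau)$.

Let $T_j$ be the set of $s\in[0,1]$ for which some $\sigma$ has $u(\sigma)=(1,0,\delta s)$ and $j(\sigma)=j$. For one fixed $\tau$, the last condition reads $|h_{\sigma\tau}[1]-j|\leq1/50$. Hence $T_j$ is semialgebraic, that is, a finite union of points and intervals. The sets $T_j$ cover $[0,1]$. So there is a finite coloring $\chi$ with $s\in T_{\chi(s)}$ for all but finitely many $s$.

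Given a rule $R$ and $t\in(0,1]$, choose $\tau$ as in \eqref{eq:sigmatau}, and put $k=k(\tau)$. Suppose that clause $k$ does not hold at $t$. Then some color $j\in\Gamma_{Rk}$ occurs in the interval $(f^-_{Rk}(t),f^+_{Rk}(t))$. It occurs there at infinitely many points, hence at some $s\in T_j$. For a corresponding $\sigma$, the gate $G(\sigma,\tau)$ has label $(j,R,k)$ and its half-plane contains $(s,t)$. But neither gate with that label has this property. So $\chi$ is legal.
\end{proof}

\subsection*{From Colorings to Games}

A \emph{certificate} consists of finitely many pairs $(I,j)$ and finitely many triples $(J,R,k)$, where $I,J\subseteq[0,1]$ are nonempty closed intervals, possibly single points. We require that, for each pair and each triple, some gate $G$ with label $(j,R,k)$ has $I\times J\subseteq H_G$.

A pair $(I,j)$ defines a \emph{$P$-piece}
\[
\{\,(y,z,v)\mid(y,z)\in B,\ y\geq1-\rho,\ \dist(v,\delta I)\leq16M(1-y)\,\}.
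\]
A triple $(J,R,k)$ defines a \emph{$Q$-piece} in the same way, with $z$ in place of $y$ in the two inequalities and $R+\kappa\delta J$ in place of $\delta I$. These sets are convex polytopes, and they lie in $S$ by \eqref{eq:tip}. We also write $S\cap\{y,z\leq1-\rho\}$ as a finite union of rational polytopes, called \emph{ordinary pieces}. Pieces that come from different data are regarded as different.

\begin{thm}\label{thm:suff}
For every certificate there is an $n$-player finite game whose payoff region contains all the pieces and is contained in $S$. If the intervals have rational endpoints, the payoffs can be chosen rational.
\end{thm}

\begin{proof}
Attach to each vertex $(y,z,v)$ of a $P$-piece a parameter $s\in I$, and to each vertex of a $Q$-piece a parameter $t\in J$, so that, respectively,
\begin{equation}\label{eq:param}
|v-\delta s|\leq16M(1-y),\qquad|v-R-\kappa\delta t|\leq16M(1-z).
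\end{equation}
We take the parameter that minimizes the left side. For each $P$-piece and each $Q$-piece, fix a gate $G$ as in the definition of a certificate, and let $t_0$ maximize $e_Gt$ over $J$. Then $(s,t,t_0)$ is admissible for all $(s,t)\in I\times J$.

\emph{The game.}
Every player names a piece, and player~1 also names a vertex of the piece that she has named. There are three kinds of outcome.
\begin{itemize}
\item \emph{Unanimity.} If all players name the same piece, the payoff is the named vertex.
\item \emph{Split.} Suppose that exactly two pieces are named, a $P$-piece and a $Q$-piece. Let $x_i=0$ if player $i$ names the former, and $x_i=1$ otherwise. The payoff is $(0,0,\Psi_G(x;s,t,t_0))$, with the gate $G$ and the number $t_0$ of this pair. Only one of $s,t$ enters this value, and it is taken to be the parameter of the named vertex.
\item \emph{Default.} In every other case the payoff is $o=(\eta,\eta,0)$.
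\end{itemize}
All payoffs lie in $Y$, and they are rational if the endpoints are. Every piece lies in the payoff region, since player~1 can mix over its vertices.

Fix a mixed-strategy profile with payoff $X\in Y$. We must verify (S1)--(S3) at $X$. Let $\pi_C$ be the probability of unanimity on $C$. Let $p_C\in C$ be the mean vertex named by player~1, given that she names $C$; if she never does, take any vertex. By convexity, \eqref{eq:param} also holds for the mean vertex and the mean parameter.

For (S1) and (S2), let $C$ maximize $\pi_C$, and write $\pi_C=1-\theta$. If $\theta=0$, then $X=p_C\in S$. Otherwise
\[
X=(1-\theta)p_C+\theta q,
\]
where $q$ is the expected payoff conditional on the event $\mathcal A$ that some player does not name $C$. We write $y(\cdot)$, $z(\cdot)$, $v(\cdot)$ for coordinates.

\emph{Verification of} (S1).
By Lemma~\ref{lem:unan}(ii), the outcome is a split or a default with probability at least $1/2$ given $\mathcal A$. So $1-y(q)$ and $1-z(q)$ are at least $(1-\eta)/2\geq1/4$, and Lemma~\ref{lem:safe} applies.

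\emph{Verification of} (S2).
Consider the first inequality. We may assume that $|y(X)-1+\omega|<\omega^2$. Since $1-y(X)\geq\theta/4$, this gives $\theta\leq5\omega$. If default has probability at least $\omega$ given $\mathcal A$, then $z(q)\geq\omega\eta$, and Lemma~\ref{lem:safe} applies. Assume that it has smaller probability.

By Lemma~\ref{lem:unan}(ii), exactly one player deviates from $C$ with probability at least $1-\theta$ given $\mathcal A$. So, with conditional probability at least $1-6\omega$, exactly one player deviates and the outcome is a split. In particular, $C$ is not ordinary. Nor is it a $Q$-piece, since that would give $y(X)\leq\rho+\theta<1/2$. So $C$ is a $P$-piece, say with color $j$. By \eqref{eq:psi}, each of the splits just described has base $(0,0)$ and height within $1/50$ of $j$. Therefore
\[
y(q)\leq6\omega,\qquad|v(q)-j|\leq\tfrac1{50}+12M\omega,\qquad|v(p_C)|\leq\delta+16M\rho\leq\omega^2.
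\]
It follows that $-\rho\leq y(X)-(1-\theta)\leq30\omega^2$, and so $|\theta-\omega|\leq31\omega^2$. Replacing $\theta$ by $\omega$ in $v(X)=(1-\theta)v(p_C)+\theta v(q)$ causes an error of at most $62M\omega^2$. Hence
\[
|v(X)-\omega j|\leq62M\omega^2+\omega^2+\omega\bigl(\tfrac1{50}+12M\omega\bigr)\leq\omega\bigl(\tfrac1{50}+\tfrac{75}{1000}\bigr)<\tfrac{\omega}{10}.
\]
Thus $v(X)\in W_*$, and the inequality holds.

For the second inequality, the same argument leads to a $Q$-piece with data $(J,R,k)$ and gives $|v(X)-(1-\omega)R-\omega k|<\omega/10$. Since $1/\omega$ is an integer, again $v(X)\in W_*$.

\emph{Verification of} (S3).
Fix $\lambda\in\Lambda$. Let $\xi_C$ be the base of $p_C$, and put $\xi=\sum_C\pi_C\xi_C$. The base of $X$ is within $\eta$ of $\xi$. If $g_\lambda(\xi)>c$, the left side of (S3) at $X$ is at least $c-\bar\alpha\eta\geq c/2\geq\epsilon$, and we are done.

Otherwise, apply Lemma~\ref{lem:conc}(i) and Lemma~\ref{lem:unan}. A piece containing a point with $y>1-\rho$ is a $P$-piece, and one containing a point with $z>1-\rho$ is a $Q$-piece. We therefore obtain a set $\mathcal E$, consisting either of one piece or of one $P$-piece and one $Q$-piece, such that all players name members of $\mathcal E$ with probability $1-\theta'>1-\theta_0$. Let $p$ be the expected payoff conditional on this event.

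It suffices to verify the inequality at $p$. This is clear if $\theta'=0$. If $\theta'>0$, write $X=(1-\theta')p+\theta'q'$, where $q'$ is the expected payoff on the complementary event. Unanimity on a piece outside $\mathcal E$ has probability at most $(\theta')^n\leq(\theta')^2$. Thus both base coordinates of $q'$ are at most $\eta+\theta'\leq2\theta_0$, and $\ell_\lambda,\ell'_\lambda\leq1/2$ there. So $q'$ is safe, and Lemma~\ref{lem:safe} passes the inequality from $p$ to $X$.

If $\mathcal E$ consists of one piece, then $p\in S$. Suppose that it consists of a $P$-piece $C$ and a $Q$-piece $C'$. Conditioning on the event preserves independence. Let $x_i$ be the conditional probability that player $i$ names $C'$, let $(\Pi,\Pi')=\beta(x)$, and let $s\in I$ and $t\in J$ be the mean parameters. The base of $p$ is $\xi^*=\Pi\xi_C+\Pi'\xi_{C'}$. The affineness properties of $\Psi_G$, together with \eqref{eq:psi} and \eqref{eq:param}, give
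\[
|v(p)-\Psi_G(x;s,t,t_0)|\leq16M\bigl(\Pi(1-y(p_C))+\Pi'(1-z(p_{C'}))\bigr).
\]
By Lemma~\ref{lem:conc}(ii), $g_\lambda(\xi^*)\geq0$. If the right side of (S3) is positive at $p$, then both coordinates of $\xi^*$ exceed $2\rho$. They are at most $\Pi+\rho$ and $\Pi'+\rho$, so $\Pi,\Pi'\geq\rho$. Lemmas~\ref{lem:pass} and~\ref{lem:conc}(ii) now give
\[
\epsilon\dist(v(p),W_\lambda)\leq\epsilon K_2\max\{K_1,16M\}\,g_\lambda(\xi^*)\leq g_\lambda(\xi^*).
\]
So (S3) holds at $p$, and hence at $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d=3$, take the set $S$ of Definition~\ref{def:S}. Remark~\ref{rem:effective} and Lemma~\ref{lem:safe} show that it is computable and star-shaped as claimed. Part (b) follows from Theorems~\ref{thm:color} and~\ref{thm:nec}.

(a) Take a finite legal coloring with rational breakpoints. For each step, of color $j$, include the pair $(I,j)$, where $I$ is the closure of the step. The set of $t\in(0,1]$ at which clause $k$ of rule $R$ holds is a finite union of points and intervals with rational endpoints. For each of its components, include the triple $(J,R,k)$, where $J$ is the closure of the component.

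This is a certificate. If $j\notin\Gamma_{Rk}$, there is nothing to check. If $j\in\Gamma_{Rk}$, the product of the step and the component is a connected set covered by the closed half-planes $s\leq f^-_{Rk}(t)$ and $s\geq f^+_{Rk}(t)$. These are disjoint over $0<t\leq1$. So the product lies in one of them, and so does its closure.

The intervals $I$ cover $[0,1]$, and so do the intervals $J$ of each rule. By \eqref{eq:tip}, the pieces cover $S$. Theorem~\ref{thm:suff} therefore gives a game with $S_{\nc}=S$.

(c) Take any legal coloring $\chi$, and give $s=0$ an arbitrary color. For each rule $R$ and each $t>0$, select a clause $k(R,t)$ that holds at $t$. For $t=0$, select one that holds along a sequence tending to $0$. Any finite collection of pairs $(\{s\},\chi(s))$ and triples $(\{t\},R,k(R,t))$ is a certificate. For $s,t>0$ this is legality, for $s=0$ it follows from $f^-_{Rk}\geq0$, and for $t=0$ it follows because the half-planes are closed. By \eqref{eq:tip}, the pieces of such a certificate can be made to cover any given finite subset of $S$. Apply Theorem~\ref{thm:suff}.

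For $d>3$, take $S\times[0,1]^{d-3}$ and use Lemma~\ref{lem:lift}.
\end{proof}

\begin{cor}\label{cor:complete}
Fix $n\geq3$. The set of rational polyhedra in $\R^n$ that are payoff regions of $n$-player finite games is recursively enumerable, and it is equivalent to the halting problem under many-one reductions. In particular, it is undecidable.
\end{cor}

\begin{proof}
For given sizes of the strategy sets, the existence of a game with $S_{\nc}=S$ is a first-order statement over $\R$, so it is decidable. Trying all sizes gives recursive enumerability. Theorem~\ref{thm:main} gives the reduction from the halting problem.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection*{On the Number of Pure Strategies}

A convex polytope with $m$ vertices is the payoff region of a game in which player~1 has $m$ strategies and the others have one. For a general payoff region, every extreme point is the payoff of a pure-strategy profile \citep[Theorem~3.5]{TuJuang}, which gives a lower bound on the size of the game. There is no computable upper bound.

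\begin{cor}
Fix $n\geq3$. There is no total computable function $m(S)$ of a rational polyhedron $S\subset\R^n$ with the following property: whenever $S$ is the payoff region of an $n$-player finite game, it is the payoff region of one with at most $m(S)$ pure strategies per player.
\end{cor}

\begin{proof}
Such a function would make the search in the proof of Corollary~\ref{cor:complete} finite.
\end{proof}

\subsection*{On Tests by Finite Subsets}

Convexity can be tested on pairs of points. One might hope to test payoff regions on finite subsets in a similar way, or to describe them by conditions that survive limits.

\begin{cor}
For every $n\geq3$ there is a star-shaped rational polyhedron $S\subset\R^n$ that is not the payoff region of an $n$-player finite game, although every finite subset of $S$ lies in such a region contained in $S$. In particular, $S$ is a limit of such regions in the Hausdorff metric.
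\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to a machine that does not halt. For the last claim, use finite subsets that become dense in $S$.
\end{proof}

\subsection*{On Pareto Frontiers}

The obstruction disappears if only the Pareto frontier of a polyhedron is prescribed.

\begin{Rem}
Let $S\subseteq[-M,M]^n$ be any nonempty finite union of polytopes. Let every player name one of the polytopes, and let player~1 also name one of its vertices. Pay that vertex under unanimity, and pay $-3M\one$ otherwise. Then $S\subseteq S_{\nc}$. By Lemma~\ref{lem:unan}(ii), every payoff has the form $(1-\theta)p+\theta q$ with $p\in S$ and $q\leq-M\one\leq p$. So $S$ and $S_{\nc}$ have the same Pareto frontier.
\end{Rem}

\subsection*{On Product Numerical Ranges}

Let $T_1,T_2,T_3$ be Hermitian operators on $\mathbb{C}^{m_1}\otimes\dots\otimes\mathbb{C}^{m_n}$. Their \emph{joint product numerical range} \citep{Chen} is the set of points $(\langle\psi,T_l\psi\rangle)_{l=1}^3$, where $\psi$ ranges over tensor products of unit vectors.

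\begin{cor}
Fix $n\geq3$. No algorithm decides whether a rational polyhedron in $\R^3$ is the joint product numerical range of three Hermitian operators for some dimensions $m_1,\dots,m_n\geq3$.
\end{cor}

\begin{proof}
The joint numerical range of three Hermitian matrices of order at least three is convex \citep{AP}. Applying this to one factor at a time, we see that products of density matrices give the same range as products of unit vectors. So every such range is the payoff region of a semialgebraic game. Conversely, after duplicating strategies if necessary, the payoff region of a finite game is the joint product numerical range of three diagonal operators. Now use Theorem~\ref{thm:main} with $d=3$.
\end{proof}

\section{Conclusion}

With three or more players, cooperative payoff regions and sets of equilibrium payoffs have simple characterizations, while noncooperative payoff regions have no effective one. This is already so among star-shaped polyhedra. Independent randomization ties together the ways in which different payoffs are generated, and a fixed polyhedron can use these ties to impose a computation of arbitrary length on the game.

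Two questions remain open. Our construction needs three players, so that a player who deviates alone from one profile does not also leave a lone deviator from the other. We do not know whether the payoff regions of two-player games can be recognized. Our result also concerns exact realization, and all the polyhedra constructed here are limits of payoff regions. We do not know whether the Hausdorff closure of the class of $n$-player payoff regions has an effective description.

\end{document}
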